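# Greedy sampling nonlinear Kaczmarz methods beyond the tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li and Tang proved linear convergence of the maximum residual and maximum distance sampling nonlinear Kaczmarz methods under a componentwise tangential cone condition. That condition forces every equation to have flat level sets. We prove linear convergence of the same methods under a weaker condition, in which the apex of the cone may move with the iterate. As a consequence, near a nonsingular root of any square system with Lipschitz Jacobian, the methods converge with high probability at almost the rate guaranteed for the linearized system. The radius of convergence is of the order of Newton's radius divided by $\log(16\beta\kappa^2)$, where $\beta$ is the sample size and $\kappa$ is the condition number of the Jacobian, scaled to have unit rows at the root. Step-by-step contraction arguments lose a factor $\sqrt\beta\,\kappa$ instead. An explicit cubic system with a periodic orbit shows that the logarithm is necessary.

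## 1. Introduction

Let $f=(f_1,\dots,f_m)^T:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. We study the computation of a solution $x_\star$ of
$$f(x)=0.\tag{1}$$
Suppose for the moment that $m=n$, that $A=f'(x_\star)$ is invertible, and that
$$\|A^{-1}(f'(x)-f'(y))\|\le\omega\|x-y\|\tag{2}$$
on a ball around $x_\star$. Then Newton's method converges from every $x_0$ in that ball with $\|x_0-x_\star\|<2/(3\omega)$ [13]. The nonlinear Kaczmarz method
$$x_{k+1}=x_k-\frac{f_{i_k}(x_k)}{\|\nabla f_{i_k}(x_k)\|^2}\nabla f_{i_k}(x_k)\tag{3}$$
uses one row of the Jacobian per update and solves no linear system. We ask how much nonlinearity this cheaper iteration tolerates.

Local convergence of (3) goes back to McCormick [11]. Wang et al. [15] obtained linear rates for random indices under a componentwise tangential cone condition. Zhang, Li and Tang [18] chose $i_k$ greedily from a random sample of $\beta$ equations and improved these rates under the same condition; see also [17]. Cone conditions also underlie later results on block, momentum and Bregman variants [1, 2, 4, 8, 16]. Other results assume convexity or star-convexity of the components [3, 4, 17].

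The componentwise cone condition excludes any equation with a curved level set [3, Proposition 3.1], as follows from an observation in [6]. To treat curved equations, Gao and Chen [3] assume convexity and bound the relative variation of the gradients. For the maximum residual rule, their hypothesis forces $\|A^{-1}f'(x)-I\|<1/(2\sqrt m)$. Some such restriction is unavoidable if the error is to decrease at every step (Remark 5).

We allow the error to increase and estimate many steps together. This gives three results.

- Theorem 1 extends the main theorems of [18] to a *shifted* cone condition, which admits curved equations and needs no convexity.
- Theorem 2 shows that (2) alone gives linear convergence within a radius of order $1/(\omega\log(16\beta\kappa^2))$, where $\kappa$ is the condition number of $A$ and the equations are scaled so that $A$ has unit rows. The dimension does not enter.
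- Theorem 3 shows that the logarithm cannot be replaced by a function of slower growth.

Several of our tools are classical. Bounding the displacement of a greedy iteration through its step lengths goes back to Jones [10]. Our dyadic splitting is a discrete form of Young's integration argument [19] at the critical exponent, and averaging over translated dyadic grids is a standard device in harmonic analysis. The exponential tail uses the John–Nirenberg iteration [9], and we stop the process as in [14]. The counterexample uses the logarithmic growth of triangular truncation, which also appears in the analysis of linear SOR [12].

Section 2 fixes notation and recalls the known estimate. Section 3 introduces the shifted condition, and Section 4 proves the general theorem. Sections 5 and 6 treat the radius of convergence and its sharpness. Section 7 concludes.

## 2. Preliminaries

### 2.1. Notation

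We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[m]=\{1,\dots,m\}$. For a matrix $B$, let $B^\dagger$ be its pseudoinverse, $B_\tau$ the submatrix with rows in $\tau$, and $\|B\|_{2,\infty}$ its largest row norm. Put $h_2(B)=\min_{\|v\|=1}\|Bv\|$ and $\kappa(B)=\|B\|/h_2(B)$.

The set $\Omega$ is the closed ball with centre $x_\star$ and radius $\rho\in(0,\infty]$. We assume that no $\nabla f_i$ vanishes on $\Omega$. The vector $u(x)$ has entries $f_i(x)/\|\nabla f_i(x)\|$, and the matrix $G(x)$ has rows $\nabla f_i(x)^T/\|\nabla f_i(x)\|$. Finally, $d_k=\|x_k-x_\star\|$, and $\mathbb E^k$ is expectation given the first $k$ steps.

### 2.2. Previous results

The sampling nonlinear Kaczmarz (SNK) methods of [18] are as follows. Ties are resolved in favour of the smallest index.

> **Algorithm 1 (MR-SNK and MD-SNK).** Given $x_0$ and $\beta\in[m]$, repeat for $k=0,1,\dots$
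> 1. Draw a uniformly random subset $\tau\subseteq[m]$ of size $\beta$.
> 2. Let $i_k\in\tau$ maximize $|f_i(x_k)|$ (maximum residual, MR) or $|u_i(x_k)|$ (maximum distance, MD).
> 3. Compute $x_{k+1}$ by (3).

**Definition 1.** The *tangential cone condition* holds with constant $\eta<1/2$ if, for all $i\in[m]$ and $x,z\in\mathbb R^n$,
$$|f_i(x)-f_i(z)-\nabla f_i(x)^T(x-z)|\le\eta|f_i(x)-f_i(z)|.\tag{4}$$

Let $\xi(x)=\mathbb E\|f_\tau(x)\|^2/\mathbb E\|f_\tau(x)\|_\infty^2\in[1,\beta]$, and define $\zeta(x)$ in the same way from $u(x)$. At a root, set both equal to $\beta$. Put
$$\lambda(x)=\frac{\beta}{\xi(x)}\frac{h_2^2(f'(x))}{m\|f'(x)\|_{2,\infty}^2}\quad\text{(MR)},\qquad \lambda(x)=\frac{\beta}{\zeta(x)}\frac{h_2^2(G(x))}{m}\quad\text{(MD)}.$$

**Lemma 1** ([18, Theorems 1 and 2], with a corrected constant). *Under (4), Algorithm 1 satisfies*
$$\mathbb E^kd_{k+1}^2\le\Big(1-\frac{1-2\eta}{(1+\eta)^2}\lambda(x_k)\Big)d_k^2.\tag{5}$$

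We recover this estimate in Remark 3.

**Remark 1.** The denominator printed in [18] is $1+\eta^2$. It comes from the invalid inequality $\|a-b\|^2\ge\|a\|^2-\|b\|^2$, and the printed estimate can fail.

Take $m=n=\beta=4$ and $f_i(x)=c_i\varphi_i(x^{(i)})$, where $\varphi_i(0)=0$ and $1\le\varphi_i'\le1.1$. Then (4) holds with $\eta=0.1$. The coordinates of $x_0=(0.92,1.09,1.09,1.09)^T$ lie in $(1/1.1,1.1)$, so $\varphi_i$ and $c_i$ can be chosen with $f(x_0)=(1,1,1,1)^T$ and $f'(x_0)=I$. The first step reduces the squared error by $0.84$, whereas the printed constant requires more than $0.87$.

## 3. A cone condition with a moving apex

### 3.1. The condition

A *family of shifts with constant $\ell$* consists of maps $s_z:\Omega\to\mathbb R^n$, one for each $z\in\Omega$, such that
$$s_z(z)=0,\qquad\|s_z(x)-s_z(y)\|\le\ell\|x-y\|\quad(x,y\in\Omega).$$

**Definition 2.** The *shifted cone condition* holds on $\Omega$ with constants $(\eta,\ell)$ if, for some such family and all $i\in[m]$ and $x,z\in\Omega$,
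$$|f_i(x)-f_i(z)-\nabla f_i(x)^T(x-z-s_z(x))|\le\eta|f_i(x)-f_i(z)|.\tag{6}$$

Condition (4) is the case $\ell=0$, $\Omega=\mathbb R^n$. The shifts are used only in the analysis.

Our proof needs just an averaged form of (6), and it applies to any iteration
$$x_{k+1}=x_k-f'_{\mathcal I_k}(x_k)^\dagger f_{\mathcal I_k}(x_k)\tag{7}$$
in which the law of the index set $\mathcal I_k$, given the past, is a fixed function of $x_k$. This covers Algorithm 1 and the four block methods of [18]. With $\mathcal I$ drawn at the point $x$, define
$$\|v\|_x=\big(\mathbb E\|f'_{\mathcal I}(x)^\dagger v_{\mathcal I}\|^2\big)^{1/2}\quad(v\in\mathbb R^m),\qquad\sigma(x)=\|f(x)\|_x.$$
Thus $\|\cdot\|_x$ is a seminorm, and $\sigma(x)$ is the root mean square step length at $x$. The averaged condition is that, for some $\gamma\ge1$,
$$\|f(x)-f'(x)(x-z-s_z(x))\|_x\le\eta\,\sigma(x)+\gamma\,\sigma(z)\qquad(x,z\in\Omega).\tag{8}$$

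**Lemma 2.** *Consider Algorithm 1 and assume (6) with $\ell\le1$. Let $\gamma_0$ be the supremum of $\|\nabla f_j(z)\|/\|\nabla f_i(x)\|$ over $x,z\in\Omega$, taken over all $i,j$ for MR and over $i=j$ for MD. If $\gamma_0<\infty$, then (8) holds with $\gamma=(1+\eta)\gamma_0$. Moreover,*
$$\sigma(x)^2\ge\Big(\frac{1-\ell}{1+\eta}\Big)^2\lambda(x)\|x-x_\star\|^2\qquad(x\in\Omega).\tag{9}$$

**Proof.** By (6), the $i$th entry of the vector in (8) has modulus at most $\eta|f_i(x)|+(1+\eta)|f_i(z)|$. Fix $\tau$, and let $i$ and $j$ be the indices selected from it at $x$ and at $z$. For either rule,
$$\frac{|f_i(z)|}{\|\nabla f_i(x)\|}\le\gamma_0|u_j(z)|.$$
Hence $\|f(z)\|_x\le\gamma_0\sigma(z)$, and (8) follows.

Let $y=x-x_\star-s_{x_\star}(x)$, so that $\|y\|\ge(1-\ell)\|x-x_\star\|$. By (6), $|\nabla f_i(x)^Ty|\le(1+\eta)|f_i(x)|$. Therefore
$$(1+\eta)\|f(x)\|\ge h_2(f'(x))\|y\|,\qquad(1+\eta)\|u(x)\|\ge h_2(G(x))\|y\|.$$
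For MD we have $\sigma(x)^2=\mathbb E\|u_\tau(x)\|_\infty^2$. For MR we have $\sigma(x)^2\ge\mathbb E\|f_\tau(x)\|_\infty^2/\|f'(x)\|_{2,\infty}^2$. Since $\mathbb E\|v_\tau\|^2=\beta\|v\|^2/m$, this gives (9). ∎

### 3.2. Systems that satisfy the condition

**Lemma 3.** *Let $m=n$, let $A=f'(x_\star)$ be invertible, and let (2) hold on $\Omega$ with $\varepsilon=\omega\rho<1$. Then (6) holds with*
$$\eta=0,\qquad\ell=\frac{\varepsilon(3+\varepsilon)}{(1-\varepsilon)^2}.$$

**Proof.** Put $\Phi=A^{-1}f$ and $M=\Phi'$, so that $\|M(x)-I\|\le\varepsilon$ on $\Omega$. Define
$$s_z(x)=x-z-M(x)^{-1}(\Phi(x)-\Phi(z)).$$
Then $s_z(z)=0$, and the left side of (6) vanishes. Furthermore,
$$s_z(x)-s_z(y)=M(x)^{-1}\big[M(x)(x-y)-\Phi(x)+\Phi(y)\big]+\big[M(y)^{-1}-M(x)^{-1}\big](\Phi(y)-\Phi(z)).$$
The two terms have norms at most
$$\frac{\omega\|x-y\|^2}{2(1-\varepsilon)}\le\frac{\varepsilon\|x-y\|}{1-\varepsilon}\qquad\text{and}\qquad\frac{\omega\|x-y\|}{(1-\varepsilon)^2}\cdot2\rho(1+\varepsilon).$$
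Their sum is at most $\ell\|x-y\|$. ∎

Here the apex $x_\star+s_{x_\star}(x)$ is the Newton iterate from $x$.

**Remark 2.** Condition (4) is far more rigid. It gives
$$(1-\eta)|f_i(x)-f_i(z)|\le|\nabla f_i(x)^T(x-z)|\le(1+\eta)|f_i(x)-f_i(z)|.$$
So the level sets of $f_i$ are hyperplanes, and they are parallel because they are disjoint. Thus $f_i(x)=\varphi_i(a_i^Tx)$ for a fixed vector $a_i$. The same inequalities show that $\|\nabla f_i\|$ varies by a factor of at most $(1+\eta)/(1-\eta)$. In particular $\gamma_0<\infty$, and $\inf\lambda>0$ if $f'(x_\star)$ has full column rank.

Neither test problem of [18] has this form, but Lemma 3 applies to both. For Brown's function at $(1,\dots,1)^T$, subtracting the last row of the Jacobian from the others shows that it is invertible. For the logistic model, eliminating the auxiliary variables leaves the positive definite Hessian of the objective.

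## 4. Convergence analysis

In this section we consider (7), with $x_0\in\Omega$, and assume (8). Let $0<\mu\le L\le1$ satisfy
$$\sigma(x)^2\ge\mu\|x-x_\star\|^2,\qquad\|f'(x)v\|_x^2\le L\|v\|^2\qquad(x\in\Omega,\ v\in\mathbb R^n).\tag{10}$$
The value $L=1$ is always allowed, because $f_{\mathcal I}'(x)^\dagger f_{\mathcal I}'(x)$ is an orthogonal projector. Our smallness assumption is
$$c:=1-2\eta-8\delta>0,\qquad\text{where}\quad\delta:=\gamma\ell\log_2(16L/\mu).\tag{11}$$
Put $p=\lceil1/L\rceil$, $J=\lfloor\log_2(L/\mu)\rfloor+1$ and $N=2^Jp$. Then
$$(p-1)L\le1,\qquad N\mu\ge1,\qquad\gamma\ell(J+3)\le\delta<\tfrac18,\qquad\ell<\tfrac1{32}.\tag{12}$$

Let $T$ be the first $k$ with $x_k\notin\Omega$, and set $x_k=x_T$ for $k\ge T$. Write $\Delta_k=x_{k+1}-x_k$. Put $\sigma_k=\sigma(x_k)$ for $k<T$, and $\sigma_k=0$ otherwise. We set $s_z(x)=0$ if $x$ or $z$ lies outside $\Omega$. Whenever a difference of shifts below involves such a point, it is multiplied by a zero increment. Each $x_k$ takes finitely many values, so all expectations over finite horizons are finite.

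We first prove three lemmas, for one step, for $p$ steps and for $N$ steps.

**Lemma 4.** *Let $z=x_\star$, or let $z=x_a$ with $a\le k$. Then*
$$\|x_{k+1}-z\|^2=\|x_k-z\|^2+g_k(z)+2\langle\Delta_k,s_z(x_k)\rangle,\tag{13}$$
*where*
$$\mathbb E^kg_k(x_\star)\le-(1-2\eta)\sigma_k^2,\qquad\mathbb E^kg_k(x_a)\le\gamma(\sigma_k^2+\sigma_a^2).\tag{14}$$
*If $\eta=0$, then $g_k(x_\star)=-\|\Delta_k\|^2$ almost surely. Every vector $v$ determined by the first $k$ steps satisfies*
$$\mathbb E^k|\langle\Delta_k,v\rangle|\le\sqrt L\,\sigma_k\|v\|.\tag{15}$$

**Proof.** For $k\ge T$, take $g_k=0$. For $k<T$, put $F=f'_{\mathcal I_k}(x_k)$ and $P=F^\dagger F$, and let $r$ be the vector in (8) at $x=x_k$. Then
$$P\Delta_k=\Delta_k,\qquad P(x_k-z-s_z(x_k))=-\Delta_k-F^\dagger r_{\mathcal I_k}.$$
Expanding the square gives (13) with
$$g_k(z)=-\|\Delta_k\|^2-2\langle\Delta_k,F^\dagger r_{\mathcal I_k}\rangle.$$
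By Cauchy–Schwarz and (8), $\mathbb E^kg_k(z)\le-(1-2\eta)\sigma_k^2+2\gamma\sigma_k\sigma(z)$. This implies (14), since $\sigma(x_\star)=0$ and $\eta<1/2$. If $\eta=0$ and $z=x_\star$, then $\|r\|_{x_k}=0$, so the second term of $g_k$ vanishes almost surely. Finally, (15) follows from $\langle\Delta_k,v\rangle=\langle\Delta_k,Pv\rangle$ and (10). ∎

For an integer interval $Q=[a,b)$, define
$$D(Q)=\|x_b-x_a\|^2,\qquad V(Q)=\sum_{k\in Q}\mathbb E(\sigma_k^2+\sigma_a^2),$$
$$Y_z(Q)=\sum_{k\in Q}\langle\Delta_k,s_z(x_k)-s_z(x_a)\rangle.$$
Let $U_z(Q)$ be the last sum with each term replaced by its modulus. Here $z$ is either $x_\star$ or an iterate with a fixed index not exceeding $a$.

**Lemma 5.** *If $Q$ has length at most $p$, then $2\,\mathbb EU_z(Q)\le3\gamma\ell V(Q)$.*

**Proof.** Let $Q=[a,b)$ and $D_k=\mathbb E\|x_k-x_a\|^2$. By (15),
$$2\,\mathbb E|\langle\Delta_k,s_z(x_k)-s_z(x_a)\rangle|\le\ell(\mathbb E\sigma_k^2+LD_k).\tag{16}$$
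Use (13), (14) and (16) with $z=x_a$, for which $s_z(x_a)=0$. This gives
$$D_{k+1}\le(1+\ell L)D_k+(\gamma+\ell)\,\mathbb E(\sigma_k^2+\sigma_a^2).$$
Since $D_a=0$, (12) yields $D_k\le e^\ell(\gamma+\ell)V(Q)\le2\gamma V(Q)$ for $k\in Q$. Hence
$$L\sum_{k\in Q}D_k\le L(p-1)\cdot2\gamma V(Q)\le2\gamma V(Q).$$
Summing (16) over $Q$ proves the lemma. ∎

The next lemma is the main estimate. Its proof shows that each of the $J$ dyadic time scales between $p$ and $N$ causes a relative error of order $\gamma\ell$.

**Lemma 6.** *Let $W_K=\sum_{k<K}\mathbb E\sigma_k^2$. For $0\le K\le N$,*
$$\mathbb Ed_K^2+(1-2\eta-3\delta)W_K\le\frac{d_0^2}{1-2\delta}.\tag{17}$$
*If $\eta=0$, then also*
$$(1-2\delta)\,\mathbb E\max_{k\le N}d_k^2\le d_0^2+3\delta W_N.\tag{18}$$

**Proof.** *Step 1: a random grid.* Let $t$ be uniform on $\{0,\dots,N-1\}$ and independent of the iteration. For $0\le j<J$, the grid intervals of level $j$ are
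$$[\,t+i2^jp,\ t+(i+1)2^jp\,),\qquad i\in\mathbb Z.$$
Let $\mathcal D_j$ consist of those contained in $[0,K)$, and let $\mathcal D=\bigcup_j\mathcal D_j$. Let $\mathcal C$ consist of the sets $Q\cap[0,K)$, where $Q$ has level $0$ and its left endpoint lies in $[0,K)$. We call the members of $\mathcal C$ cells.

Intervals of one level are disjoint. A given integer is the left endpoint of a level $j$ interval with probability $1/(2^jp)$. Therefore
$$\mathbb E\sum_{Q\in\mathcal D_j}V(Q)\le2W_K,\qquad\mathbb E\sum_{C\in\mathcal C}V(C)\le2W_K.\tag{19}$$

If $Q=[a,b)$ has halves $Q_-=[a,a')$ and $Q_+=[a',b)$, then
$$Y_z(Q)=Y_z(Q_-)+Y_z(Q_+)+\langle x_b-x_{a'},\,s_z(x_{a'})-s_z(x_a)\rangle.$$
The last term has modulus at most $\frac\ell2(D(Q_-)+D(Q_+))$. By induction on the level, every $Q\in\mathcal D$ satisfies
$$2|Y_z(Q)|\le2\sum_{C\in\mathcal C,\ C\subseteq Q}U_z(C)+\ell\sum_{Q'\in\mathcal D,\ Q'\subsetneq Q}D(Q').\tag{20}$$

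*Step 2: displacements at each level.* Put $S_j=\mathbb E\sum_{Q\in\mathcal D_j}D(Q)$. For $Q=[a,b)$, summing (13) with $z=x_a$ gives
$$D(Q)=\sum_{k\in Q}g_k(x_a)+2Y_{x_a}(Q).$$
For fixed $t$, take expectations and apply (14), (20) and Lemma 5. Then sum over $\mathcal D_j$ and average over $t$ using (19). The result is
$$S_j\le(2+6\ell)\gamma W_K+\ell\sum_{i<j}S_i.$$
By (12), $6\ell+3\ell J\le1$. Induction therefore gives $S_j\le3\gamma W_K$ for all $j<J$.

*Step 3: distance to the root.* Write $s=s_{x_\star}$ and define
$$R=2\sum_{k<\min\{p-1,K\}}|\langle\Delta_k,s(x_k)\rangle|+2\sum_{C\in\mathcal C}U_{x_\star}(C)+\ell\sum_{Q\in\mathcal D}D(Q).$$
By (15), $2\,\mathbb E|\langle\Delta_k,s(x_k)\rangle|\le\ell(\mathbb E\sigma_k^2+L\,\mathbb Ed_k^2)$. Together with Lemma 5, (19) and Step 2, this gives
$$\mathbb ER\le(\ell+6\gamma\ell+3\gamma\ell J)W_K+\ell\max_{k\le N}\mathbb Ed_k^2\le3\delta W_K+\ell\max_{k\le N}\mathbb Ed_k^2.\tag{21}$$

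Fix $b\le K$. Split $[0,b)$ into the following parts, any of which may be empty, and consider their contributions to $2\sum_{k<b}\langle\Delta_k,s(x_k)\rangle$.

- The part before the first nonnegative grid point has length at most $p-1$. It is covered by the first sum in $R$.
- The union of the complete level $0$ intervals in $[0,b)$ splits into maximal grid intervals, at most two of each level. Such an interval $Q$, with left endpoint $a$, contributes at most $2|Y_{x_\star}(Q)|+\ell D(Q)+\ell d_a^2$.
- The remainder $[a,b)$ is an initial segment of one further cell $C$. Since $\|x_b-x_a\|\le d_a+d_b$, it contributes at most $2U_{x_\star}(C)+\ell(3d_a^2+d_b^2)$.

By (13) and (20), it follows that
$$d_b^2\le d_0^2+\sum_{k<b}g_k(x_\star)+R+\ell\sum_{k\in\mathcal K_b}d_k^2.\tag{22}$$
Here $\mathcal K_b$ is a list of at most $2J+4$ indices in $[0,b]$, with repetitions, and it depends only on $t$ and $b$.

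Take $b=K$ and use (14), (21) and $\ell(2J+5)\le2\delta$. We obtain
$$\mathbb Ed_K^2+(1-2\eta-3\delta)W_K\le d_0^2+2\delta\max_{k\le N}\mathbb Ed_k^2.$$
This holds for every $K\le N$, so the maximum on the right is at most $d_0^2/(1-2\delta)$. This proves (17).

If $\eta=0$, then $g_k(x_\star)\le0$ almost surely. With $K=N$, (22) gives
$$\max_{b\le N}d_b^2\le d_0^2+R+\ell(2J+4)\max_{k\le N}d_k^2.$$
Taking expectations and using (21) proves (18). ∎

**Theorem 1.** *Assume (8), (10) and (11), and let $x_0\in\Omega$. Then the iteration (7) satisfies*
$$\mathbb E\big[d_k^2\,\mathbf 1_{\{k<T\}}\big]\le\frac{\big(1-(1-2\eta-8\delta)\mu\big)^k}{1-2\delta}\,d_0^2\qquad(k\ge0).\tag{23}$$
*In particular, $x_k\to x_\star$ almost surely on $\{T=\infty\}$. If $\rho=\infty$, then $T=\infty$. Otherwise $\mathbb P(T<\infty)\le3d_0^2/(c\rho^2)$. If in addition $\eta=0$, $0<\delta\le1/36$ and $d_0\le\rho/2$, then*
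$$\mathbb P(T<\infty)\le2^{-\lfloor1/(36\delta)\rfloor}.\tag{24}$$

**Proof.** *The rate.* Put $\alpha_k=\mathbb E[d_k^2\mathbf 1_{\{k<T\}}]$ and $c_1=1-2\eta-3\delta$. Fix $K$. For $0\le k\le K\le k+N$, apply (17) to the iteration started at $x_k$, on the event $\{k<T\}$. With (10), this gives
$$H_k:=\alpha_K+c_1\mu\sum_{j=k}^{K-1}\alpha_j\le\frac{\alpha_k}{1-2\delta}.$$
Since $(1-2\delta)c_1\ge c+3\delta$, for $k<K$ we have
$$H_{k+1}=H_k-c_1\mu\alpha_k\le(1-(c+3\delta)\mu)H_k.$$
As $H_K=\alpha_K$, it follows that
$$\alpha_K\le\frac{(1-(c+3\delta)\mu)^{K-k}}{1-2\delta}\,\alpha_k.\tag{25}$$
By (12), $(1-2\delta)^{-1}\le1+3\delta\le(1+3\delta\mu)^N$. Hence $\alpha_{k+N}\le(1-c\mu)^N\alpha_k$, and
$$\alpha_{iN}\le(1-c\mu)^{iN}d_0^2\le e^{-ci}d_0^2.\tag{26}$$
One more use of (25) gives (23). Almost sure convergence follows from $\sum_k\alpha_k<\infty$.

*The first exit bound.* By (17), $\rho^2\,\mathbb P(iN<T\le(i+1)N)\le\alpha_{iN}/(1-2\delta)$. Sum over $i$ using (26), $(1-e^{-c})^{-1}\le2/c$ and $(1-2\delta)^{-1}\le4/3$.

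*The exponential bound.* Let $\eta=0$ and $\delta\le1/36$. By (17) and (18),
$$\mathbb E\max_{k\le N}(d_k^2-d_0^2)\le\frac{\delta}{1-2\delta}\Big(2+\frac{3}{(1-2\delta)(1-3\delta)}\Big)d_0^2\le6\delta d_0^2.$$
Apply this to consecutive groups of $N$ steps and add the results. Since $c>\ln2$, (26) shows that, for every starting point in $\Omega$,
$$\mathbb E\sup_{k\ge0}(d_k^2-d_0^2)\le6\delta\sum_{i\ge0}\alpha_{iN}\le12\delta\rho^2.$$

Set $T_0=0$, and let $T_{i+1}$ be the first $k>T_i$ with $d_k^2>d_{T_i}^2+24\delta\rho^2$. Markov's inequality and the strong Markov property give $\mathbb P(T_i<\infty)\le2^{-i}$. For $k<T$, Lemma 4 gives
$$d_{k+1}^2-d_k^2\le-\|\Delta_k\|^2+2\ell d_k\|\Delta_k\|\le\ell^2\rho^2\le\delta\rho^2.$$
So $T_i=\infty$ implies $\sup_kd_k^2\le d_0^2+25i\delta\rho^2$. For $d_0\le\rho/2$ and $i=\lfloor1/(36\delta)\rfloor$, this is less than $\rho^2$, and then $T=\infty$. ∎

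**Remark 3.** Under (4) with a Jacobian of full column rank, Lemma 2 and Remark 2 allow $\ell=\delta=0$ and $\rho=\infty$. Then (17) with $K=1$, combined with (9), is exactly (5). Thus nothing is lost in the setting of [18]. Every $\eta<1/2$ remains admissible for $\ell>0$, provided that
$$\ell<\frac{1-2\eta}{8\gamma\log_2(16L/\mu)}.$$
Estimating each step separately by (13)–(15) would require $\ell<\frac12(1-2\eta)\sqrt{\mu/L}$. The dependence on $L/\mu$ thus improves from a square root to a logarithm.

## 5. The radius of convergence for square systems

Let $m=n$, and let $A=f'(x_\star)$ be invertible with rows $a_i^T$. Put
$$\widehat A=\frac{A}{\|A\|_{2,\infty}},\quad\chi=\frac{\max_i\|a_i\|}{\min_i\|a_i\|}\quad\text{(MR)},\qquad\qquad\widehat A=G(x_\star),\quad\chi=1\quad\text{(MD)}.$$
Define
$$\mu_\star=\min_{\|v\|=1}\mathbb E\|\widehat A_\tau v\|_\infty^2,\qquad L_\star=\max_{\|v\|=1}\mathbb E\|G_\tau(x_\star)v\|_\infty^2,\qquad\Lambda=\log_2\frac{16L_\star}{\mu_\star}.$$
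The number $\mu_\star$ is at least the infimum of $\lambda$ for the linearized system $A(x-x_\star)=0$. It therefore retains the gain from greedy sampling in (5). Comparing the maximum over $\tau$ with the mean and with the sum gives
$$\frac{h_2^2(\widehat A)}{m}\le\mu_\star\le L_\star\le\min\Big\{1,\frac{\beta\|G(x_\star)\|^2}{m}\Big\}.$$
Since $\|G(x_\star)\|\le\chi\|\widehat A\|$, we have
$$4\le\Lambda\le\log_2\big(16\beta\chi^2\kappa(\widehat A)^2\big).\tag{27}$$

**Theorem 2.** *Let $x_0\ne x_\star$, and let (2) hold with $\omega>0$ on the ball $\Omega$ of radius $2d_0$. Suppose that*
$$\theta:=\chi\,\omega\,\Lambda\,d_0\le\frac1{250}.$$
*Then, for either rule and any $\beta\in[m]$, Algorithm 1 satisfies*
$$\mathbb E\big[d_k^2\,\mathbf 1_{\{k<T\}}\big]\le(1+13\theta)\big(1-(1-51\theta)\mu_\star\big)^kd_0^2,\qquad\mathbb P(T<\infty)\le2^{-\lfloor1/(250\theta)\rfloor}.$$
*If $\beta=m$, then $T=\infty$ and the error bound is deterministic.*

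**Proof.** Use the notation of Lemma 3. We have $\varepsilon=2\omega d_0\le\theta/2\le1/500$. So (6) holds with $\eta=0$ and $\ell\le3.015\,\varepsilon$. Put $q=(1+\varepsilon)/(1-\varepsilon)\le1.0041$.

Since $\nabla f_i(x)=M(x)^Ta_i$,
$$(1-\varepsilon)\|a_i\|\le\|\nabla f_i(x)\|\le(1+\varepsilon)\|a_i\|.$$
Lemma 2 therefore gives (8) with $\gamma=\chi q$.

Next, $f=A\Phi$ and $\|\Phi(x)\|\ge(1-\varepsilon)\|x-x_\star\|$. Hence
$$\sigma(x)^2\ge\frac{\mathbb E\|\widehat A_\tau\Phi(x)\|_\infty^2}{(1+\varepsilon)^2}\ge q^{-2}\mu_\star\|x-x_\star\|^2.$$
Similarly,
$$\|f'(x)v\|_x^2\le\frac{\mathbb E\|G_\tau(x_\star)M(x)v\|_\infty^2}{(1-\varepsilon)^2}\le q^2L_\star\|v\|^2.$$
Thus (10) holds with $\mu=q^{-2}\mu_\star\ge(1-2\theta)\mu_\star$ and $L=\min\{1,q^2L_\star\}$.

It follows that $\log_2(16L/\mu)\le\Lambda+4\log_2q\le1.006\,\Lambda$, and so $\delta\le6.1\,\theta$. Consequently
$$36\delta\le250\theta\le1,\qquad(1-8\delta)\mu\ge(1-51\theta)\mu_\star,\qquad(1-2\delta)^{-1}\le1+13\theta.$$
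Both estimates now follow from Theorem 1. If $\beta=m$, the iteration is deterministic, so an exit probability of at most $1/2$ must be zero. ∎

**Remark 4.** By (27), MD-SNK is covered whenever
$$d_0\le\frac1{250\,\omega\log_2\big(16\beta\,\kappa(G(x_\star))^2\big)}.$$
The same holds for MR-SNK when the rows of $A$ have equal norms. The failure probability decreases exponentially in the ratio of this radius to $d_0$.

**Remark 5.** No argument that makes the error decrease at every step can give such a radius. Take $\beta=m=n>16$ and
$$f_1(x)=x^{(1)}+\tfrac12\|x\|^2,\qquad f_i(x)=x^{(i)}\quad(i\ge2).$$
At $x_\star=0$ we have $A=I$, $\omega=\chi=1$ and $\Lambda=\log_2(16n)$. Choose $x_0$ of norm $4/\sqrt n$, with first coordinate $-16/n$ and the other coordinates equal.

Then $|f_1(x_0)|=8/n>|f_i(x_0)|$ for $i\ge2$, and $\|\nabla f_1(x_0)\|^2=1-16/n$. Both rules select the first equation. Since $\nabla f_1(x_0)^Tx_0=0$, the step increases the error. For large $n$, Theorem 2 nevertheless guarantees convergence from $x_0$, and from all points up to a distance of order $1/\log n$.

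## 6. Sharpness of the logarithm

We use Gronwall's bound [5]: for all real $\phi$ and all $r\ge1$,
$$\Big|\sum_{j=1}^r\frac{\sin j\phi}{j}\Big|\le\int_0^\pi\frac{\sin y}{y}\,dy<2.$$

**Theorem 3.** *For each $n\ge100$ there are a cubic polynomial map $f:\mathbb R^n\to\mathbb R^n$, whose only root is $0$, and a point $x_0\neq0$ with the following properties for $\beta=n$.*

1. *We have $\chi=1$, $\kappa(f'(0))\le5/2$ and $\log_2n\le\Lambda\le2\log_2n$.*
2. *Condition (2) holds on the ball of radius $2d_0$ with $\omega d_0=12/\ln n$. In particular, $\theta<35$.*
3. *Under either rule, the iterates from $x_0$ are periodic and $d_k=d_0$ for all $k$.*

**Proof.** Index the coordinates by $0,\dots,n-1$, with unit vectors $e_j$. Define the orthogonal matrix $S$ by $Se_j=e_{j+1}$ for $j<n-1$ and $Se_{n-1}=-e_0$. Then $S^n=-I$. Let $w=(1,\dots,1)^T$. For $0\le j\le n$, the first $j$ entries of $S^jw$ equal $-1$ and the others equal $1$.

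With $H=\sum_{j=1}^{n-1}1/j\ge\ln n$, define
$$B=I+\frac1n\sum_{j=0}^{n-1}S^{-j},\qquad C=\frac1{2H}\sum_{j=1}^{n-1}\frac{S^j-S^{-j}}{j},$$
$$f(x)=Bx+\frac12\Big(\frac{\|x\|^2}{n}-1\Big)Cx,\qquad x_0=w.$$

*Property 1.* Since $(S^{-j})^T=S^j=-S^{-(n-j)}$, both $C$ and $B-(1+1/n)I$ are skew-symmetric. Hence $x^Tf(x)=(1+1/n)\|x\|^2$, and $0$ is the only root.

For the same reason, $A=f'(0)=B-C/2$ has $h_2(A)\ge1$. From $\|B\|\le2$ and $\|C\|\le1$ we get $\|A\|\le5/2$. The matrix $A$ commutes with $S$, so its rows have equal norms. Thus $\chi=1$, and the singular values of $\widehat A$ lie in $[2/5,5/2]$.

Since $\beta=n$, we have $L_\star=1$. Also $4/(25n)\le\mu_\star\le25/(4n)$, where the upper bound follows by testing the direction $\widehat A^{-1}w$. Hence $\log_2n\le\Lambda\le\log_2(100n)\le2\log_2n$.

*Property 2.* The matrix $C$ is normal, and its eigenvalues have the form $\mathrm iH^{-1}\sum_{j=1}^{n-1}\sin(j\phi)/j$. So $\|C\|\le2/\ln n$. Moreover,
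$$f'(x)=B+\frac12\Big(\frac{\|x\|^2}{n}-1\Big)C+\frac1nCxx^T.$$
For $\|x\|,\|y\|\le2\sqrt n$, this gives $\|f'(x)-f'(y)\|\le6\|C\|\,\|x-y\|/\sqrt n$. Since $\|A^{-1}\|\le1$ and $d_0=\sqrt n$, we may take $\omega d_0=12/\ln n$. Then $\theta\le24/\ln2<35$.

*Property 3.* Put $c_i=(Cw)_i$. Every entry of $S^{\pm j}w$ is $\pm1$, so $|c_i|\le1$. For $1\le j<n$ we have $(S^jw)_0=-1$ and $(S^{-j}w)_0=1$, so $c_0=-1$.

The $i$th row of $B$ is $(e_i+S^iw/n)^T$, and $\|w\|^2=n$. Therefore
$$f_i(w)=2-\frac{2i}{n},\qquad\nabla f_i(w)=e_i+\frac{S^iw+c_iw}{n}.$$
In particular, $f_0(w)=2$ and $\nabla f_0(w)=e_0$. For $i\ge1$ we have $0<f_i(w)<2$ and
$$\|\nabla f_i(w)\|^2=1+\frac{3+2c_if_i(w)+c_i^2}{n}\ge1+\frac{(1-|c_i|)(3-|c_i|)}{n}\ge1.$$
So $i=0$ is the unique maximizer for both rules, and $x_1=w-2e_0=Sw$.

Finally, $f(Sx)=Sf(x)$, and $S$ is a signed permutation. Hence the step at $S^kw$ is the image under $S^k$ of the step at $w$. It follows that $x_k=S^kw$ for all $k$, which has period $2n$. ∎

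**Remark 6.** Theorem 2 becomes false if $1/250$ is replaced by $35$, and this happens for arbitrarily large $\Lambda$. So $\Lambda$ cannot be replaced by any function of $L_\star/\mu_\star$ that is $o(\Lambda)$. For large $n$, the same systems satisfy (8) and (10) with $\eta=0$, $\gamma=O(1)$, $\ell=O(1/\log n)$ and $L/\mu$ of order $n$. The logarithm in (11) is therefore necessary too. Since $\omega d_0\to0$, Newton's method converges from these starting points for all large $n$.

## 7. Concluding remarks

The convergence theorem for MR-SNK and MD-SNK remains valid when the apex of the cone moves, provided that its Lipschitz constant is small compared with the reciprocal of a logarithm. This extends the theorem from equations with flat level sets to all nonsingular square systems with Lipschitz Jacobian. For those systems, the worst-case loss against Newton's radius is logarithmic.

The numerical constants have not been optimized, and Theorem 3 concerns $\beta=m$. We do not know whether the dependence on the condition number is optimal for small fixed $\beta$, or whether the factor $\chi$ is needed for the maximum residual rule. Theorem 1 applies to overdetermined systems that satisfy its hypotheses, but the comparison with Newton's radius is proved only for square systems.
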